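# The Price of Not Knowing the Classes in Online Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypothesis sharing Perceptron of Fink, Shalev-Shwartz, Singer and Ullman keeps its mistake bound when the classes are revealed during learning. We ask what an arbitrary learner must pay for the same freedom. Suppose that every set of $m$ classes, if announced in advance, can be learned with $d(m)$ mistakes, and that $k$ classes are revealed one at a time. For the worst order of the classes, the best possible guarantee is $\sum_{m\le k}d(m)$. For a random order it is $2\sum_{m\le k}d(m)/m$. Both expressions are exact, constants included, for every concave $d$. The second is attained by an efficient black-box reduction. It allows arbitrary examples, provided that they do not depend on the order in which the known classes appeared. Without this proviso, the formula remains valid if $d(m)$ is the logarithm of the number of classifiers, but it fails for mistake bounds. We construct a problem in which every fixed set of classes costs at most two mistakes, while a random order costs nearly $k$.

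## 1. Introduction

A curator is sorting the moths that arrive from a newly surveyed island. With a checklist of the island's species she could design an identification key, grouping similar species and choosing characters that tell the groups apart. She has no checklist. She learns of a species when its first specimen arrives, and each such arrival may call for a different key. How many misidentifications does the missing checklist cost her?

Fink et al. (2006) gave an online protocol for this situation. The first example of each class is free, and a competing hypothesis is judged only against the classes seen so far. For their Perceptron the missing checklist costs nothing, because one sharing structure serves every set of classes. Many learners, however, are built from the class set as a whole. They arrange the classes in a balanced tree, or enumerate the ways in which candidate attributes split them.

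Suppose that such a learner makes at most $d(m)$ mistakes on any $m$ announced classes. We know of two general ways to use it when $k$ classes are revealed on the fly. Restarting at each new class costs $\sum_m d(m)$ mistakes, and keeping a learner for each pair of classes costs $\binom k2d(2)$. Both bounds grow at least linearly in $k$, even when $d$ is constant.

We show that no method has a better guarantee than restarting in the worst order, and that a random order allows a much better one. The table gives the optimal guarantees. The last two columns correspond to the growth rates of the single-vector and multi-vector models of Fink et al.

| Classes are | concave $d$ | $d(m)=D$ for $m\ge2$ | $d(m)=D(m-1)$ |
|---|---|---|---|
| all announced first | $d(k)$ | $D$ | $D(k-1)$ |
| revealed in random order | $2\sum_m d(m)/m$ | $\sim 2D\ln k$ | $\sim 2Dk$ |
| revealed in the worst order | $\sum_m d(m)$ | $D(k-1)$ | $Dk(k-1)/2$ |

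Only the order of the classes is random. The examples between two revelations may be worst-case and arbitrarily numerous. Our algorithm starts a fresh multiclass learner whenever a class appears. It does not tell that learner which class is the new one, and it follows the learner only when the learner predicts that class. We also study environments that exploit the order, where bounds based on counting classifiers and bounds based on the Littlestone dimension behave very differently.

Our upper bounds use backwards analysis (Seidel, 1993). The sum $\sum_m d(m)/m$ is familiar from randomized incremental constructions in geometry (Clarkson & Shor, 1989) and from leave-one-out prediction (Haussler et al., 1994). Work on random-order online learning permutes the examples rather than the classes (Dong & Yoshida, 2023; Bernasconi et al., 2025). Changing sets of actions have been studied as sleeping, growing and dying experts (Kleinberg et al., 2010; Kanade et al., 2009; Mourtada & Maillard, 2017; Shayestehmanesh et al., 2019). Those results compete with rankings or sequences of experts, and do not convert a given learner for a fixed label set. Starting learners at many times is a standard device (Hazan & Seshadhri, 2009), and testing a new class against the old ones has been used as a heuristic (Zhang et al., 2006). To our knowledge, the reduction and the bounds below are new.

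## 2. Problem Setting

Instances come from a set $\mathcal X$. Classes come from a possibly very large universe, and the name of a class includes whatever the learner is told about it, such as its attributes. A *hypothesis* is a score function $h:\mathcal X\times\mathcal Y_h\to\mathbb R$ on a finite set of classes $\mathcal Y_h$. For nonempty $S\subseteq\mathcal Y_h$ let
$$h_S(x)=\operatorname*{argmax}_{r\in S}h(x,r),$$
with ties broken by a fixed order of the universe. Then
$$h_V(x)\in S\subseteq V\quad\Longrightarrow\quad h_S(x)=h_V(x).\tag{1}$$
The learner knows a family $\mathcal H$ of hypotheses. We write $\mathcal H_S=\{h_S:h\in\mathcal H,\ S\subseteq\mathcal Y_h\}$.

Let $r_1,\dots,r_k$ be the classes in order of appearance, and let $S_m=\{r_1,\dots,r_m\}$. Neither the learner nor its competitor is charged for the first trial of a class, so we treat that trial as an announcement. *Stage $m$* consists of the trials that follow the announcement of $r_m$ and precede the next announcement. On each of them the learner receives an instance $x$, predicts a class, and is shown the label $y\in S_m$. We denote the total number of mistakes by $M$.

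A sequence is *realized* by $h$ if $y=h_{S_m}(x)$ for every example of every stage $m$. This holds in particular when $h$ suffers no hinge-loss in the sense of Fink et al. In stage $m$ that loss is $\ell(h;x,y,S_m)$, where
$$\ell(h;x,y,S)=\Big(1-h(x,y)+\max_{r\in S\setminus\{y\}}h(x,r)\Big)_+$$
and $\ell=0$ if $|S|=1$. The definition covers the curator, whose labels never change: $y=h_{S_k}(x)$ throughout. It also covers email filing, where a new folder may take over messages that used to go elsewhere.

A *fixed-set learner* $A_S$ is a deterministic rule that maps a sequence of past examples and a new instance to a class in $S$. It depends on $S$ only as a set. We say that $\mathcal H$ has *profile* $d$ if for every $S$ some $A_S$ makes at most $d(|S|)$ mistakes on every sequence labeled by a member of $\mathcal H_S$. Equivalently, $\mathcal H_S$ has Littlestone dimension at most $d(|S|)$ (Littlestone, 1988; Daniely et al., 2015). We take $d(1)=0$. A profile is *concave* if its increments $w_i=d(i+1)-d(i)$ are integers with $w_1\ge w_2\ge\dots\ge0$.

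Running a fresh copy of $A_{S_m}$ in stage $m$ gives, on every realized sequence,
$$M\le\sum_{m=2}^k d(m).\tag{2}$$

In the *random-order model*, the environment first fixes a set $\mathcal Y$ of $k$ classes, unknown to the learner. The order of the classes is then drawn uniformly at random. The environment is *realizable* if a single $h\in\mathcal H$, fixed before the draw, realizes the resulting sequence.

The environment is *order-blind* if it also fixes, before the draw, a finite sequence $Z_S$ of examples with labels in $S$ for every $S\subseteq\mathcal Y$, and presents $Z_{S_m}$ in stage $m$. Thus the examples may depend in any way on which classes are known. One case is a fixed instance sequence with fixed announcement times and labels $h_{S_m}(x)$. Random choices of the $Z_S$ that are independent of the order are covered by conditioning. If the examples may also depend on the order, the environment is *order-aware*.

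## 3. A cascade of fixed-set learners

The algorithm is given in Fig. 1. Its prediction is well defined because $A_1$ always predicts $r_1$. It uses at most $k$ fixed-set learners per trial and need not know $k$, $\mathcal Y$ or $d$.

> **Input:** a fixed-set learner $A_S$ for every finite set $S$
>
> **When** class $r_m$ is announced: start a fresh copy $A_m$ of $A_{S_m}$
>
> **On each trial** of stage $j$:
> 1. receive $x$ and obtain the predictions of $A_1,\dots,A_j$
> 2. predict $r_m$ for the largest $m$ such that $A_m$ predicts $r_m$
> 3. receive $y$
> 4. feed $(x,y)$ to every $A_m$ with $y\in S_m$, and leave the others unchanged

*Figure 1.* The cascade.

Let $M_m$ be the number of mistakes that $A_m$ makes on the examples fed to it. Let $M_m(r)$ count those in which $r$ is either the prediction of $A_m$ or the label. Every mistake involves two classes, so
$$\sum_{r\in S_m}M_m(r)=2M_m.\tag{3}$$

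**Lemma 1** *On every sequence, the cascade satisfies $M\le\sum_{m=2}^kM_m(r_m)$.*

**Proof** Suppose that the cascade predicts $r_i$ and the label is $r_j\ne r_i$. Let $m=\max\{i,j\}\ge2$. The label is in $S_m$, so the example is fed to $A_m$. If $m=i$, then $A_m$ wrongly predicted $r_m$. If $m=j$, then the label is $r_m$, and $A_m$ did not predict it, by the maximality of $i$. In both cases the trial is counted in $M_m(r_m)$. ■

**Theorem 1** *In every order-blind environment, the cascade satisfies*
$$\mathbb E\,M\le\sum_{m=2}^k\frac2m\,\mathbb E\,M_m .$$
*In particular, if the environment is realizable and the learners $A_S$ attain the profile $d$, then*
$$\mathbb E\,M\le2\sum_{m=2}^k\frac{d(m)}m.\tag{4}$$

**Proof** Fix $m$ and condition on the sets $S_m,S_{m+1},\dots,S_k$. The learner $A_m$ is then determined. So is its input, which consists of the examples of $Z_{S_m},\dots,Z_{S_k}$ whose labels lie in $S_m$. Hence all the numbers $M_m(r)$ are determined. The class $r_m$ is still uniform on $S_m$, so by Eq. (3) the conditional expectation of $M_m(r_m)$ is $2M_m/m$. The first claim now follows from Lemma 1.

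In the realizable case, an example fed to $A_m$ in stage $j\ge m$ has $y=h_{S_j}(x)\in S_m$. By Eq. (1), $y=h_{S_m}(x)$. The entire input of $A_m$ is therefore labeled by one member of $\mathcal H_{S_m}$, and $M_m\le d(m)$. ■

The number of learners can be reduced by merging them as in the logarithmic method of Bentley and Saxe (1980).

**Proposition 1** *Let $d$ be nondecreasing. Under the assumptions of Eq. (4), a variant of the cascade that keeps at most $1+\log_2k$ learners satisfies $\mathbb E\,M\le2d(k)(1+\log_2k)(1+\ln k)$.*

**Proof** Let $\beta(m)$ be the largest power of two dividing $m$. Assign to $A_m$ the block $\{r_i:m-\beta(m)<i\le m\}$, and discard $A_m$ when $r_{m+\beta(m)}$ is announced. In stage $j$ there is one live learner for each nonzero binary digit of $j$, and their blocks partition $S_j$. Follow the newest live learner whose prediction lies in its own block. The oldest live learner always qualifies.

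On a mistake, take the newest live learner whose block contains the cascade's prediction or the label. As in Lemma 1, this learner is fed the example and makes a mistake involving its block. Given $S_m,\dots,S_k$, the mistakes of $A_m$ are determined and its block is a uniform $\beta(m)$-subset of $S_m$. Hence $\mathbb E\,M\le\sum_m2\beta(m)d(m)/m$. Finally, for each of the at most $1+\log_2k$ values of $\beta$, the terms $\beta(m)/m$ sum to at most $1+\ln k$. ■

## 4. Sharing structures built from the classes

We recall the general mixing algorithm of Fink et al. A *sharing structure* is a collection $\mathcal T$ of indicator functions on the classes, together with feature maps $\phi^\tau$. Its hypotheses and their complexities are
$$h(x,r)=\sum_{\tau\in\mathcal T}\tau(r)\langle u^\tau,\phi^\tau(x,r)\rangle,\qquad C=\rho R^2\sum_{\tau\in\mathcal T}\|u^\tau\|^2,$$
where $\rho=\max_r\sum_\tau\tau(r)$ and $R=2\sup_{x,r,\tau}\tau(r)\|\phi^\tau(x,r)\|$. Their Theorem 1 states that the algorithm makes at most $L+C+\sqrt{LC}$ mistakes whenever some such hypothesis has complexity $C$ and cumulative hinge-loss $L$. Announcing all of $S$ at the start makes it a fixed-set learner.

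The cascade preserves the form of this bound while allowing the structure to be redesigned for every class set. Although an example may be fed to many learners, its loss is counted at most twice in expectation.

**Corollary 1** *For every $S$, let $A_S$ be the mixing algorithm with a structure chosen for $S$. Let $h^\star$ be a score function on $\mathcal Y$ whose restriction to each $S\subseteq\mathcal Y$ is a hypothesis of that structure, with complexity at most $C(|S|)$. In any order-blind environment, let $\bar L$ be the expected cumulative hinge-loss of $h^\star$, and let $\bar C=\sum_{m=2}^kC(m)/m$. Then*
$$\mathbb E\,M\le2\Big(\bar L+\bar C+\sqrt{\bar L\bar C}\Big).$$

**Proof** Let $L_m$ be the sum of $\ell(h^\star;x,y,S_m)$ over the input of $A_m$. Then $M_m\le L_m+C(m)+\sqrt{L_mC(m)}$. Removing rival classes cannot increase the hinge-loss, so
$$L_m\le\sum_{j\ge m}\ \sum_{(x,y)\in Z_{S_j}}\mathbf 1[y\in S_m]\,\ell(h^\star;x,y,S_j).$$
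Given $S_j$, each $y\in S_j$ lies in $S_m$ with probability $m/j$. Writing $\lambda_j$ for the expected loss of $h^\star$ in stage $j$, we obtain
$$\sum_m\frac{\mathbb E\,L_m}m\le\sum_j\sum_{m\le j}\frac{\lambda_j}j=\bar L .$$
By Cauchy–Schwarz, $\sum_m\frac1m\mathbb E\sqrt{L_mC(m)}\le\sqrt{\bar L\bar C}$. Now apply Theorem 1. ■

For example, suppose that all species share a vector $u$, and those whose wingspan exceeds an unknown threshold also share a vector $v$, both with the same feature map. Given $S$, sort it by wingspan and let $\mathcal T$ consist of the dyadic intervals. Each class lies in $O(\log m)$ intervals, and the species above the threshold form a disjoint union of $O(\log m)$ intervals. Hence $\bar C=O\big(R^2(\|u\|^2+\|v\|^2)\log^3k\big)$.

Theorem 1 also applies to learning $\mathcal T$, which Fink et al. left open. Suppose that $\mathcal T$ consists of $s$ unknown members of a known family of VC dimension $\nu$, with a common feature map, and that a fixed hypothesis of complexity $C$ has zero loss. By Sauer's lemma, there are at most $(m+1)^{\nu s}$ candidates for $\mathcal T$ on $m$ classes. Weighted Majority (Littlestone & Warmuth, 1994) over the corresponding mixing algorithms makes at most $2.41\,(C+\nu s\log_2(m+1))$ mistakes. In an order-blind environment the cascade therefore achieves
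$$\mathbb E\,M\le5\big(C+\nu s\log_2(k+1)\big)\ln k ,$$
even if the family has infinite Littlestone dimension.

## 5. Matching lower bounds

Our lower bounds are assembled from one simple test. A *search* for a secret $\theta\in\{1,\dots,N\}$ is a run of $N$ trials indexed by $z=1,\dots,N$. The label is a class $b$ when $z=\theta$, and another class $a$ otherwise.

**Lemma 2** *Suppose that $\theta$ is uniform and independent of the learner's past observations, its coins and the instances of the search, taken together. Then the learner errs during the search with probability at least $1-1/N$.*

**Proof** Condition on the past, the coins and the instances. Let $z^*$ be the first index at which the learner would predict $b$ if all earlier labels of the search were $a$, with $z^*=\infty$ if there is none. If $\theta<z^*$, the learner errs at $\theta$. If $\theta>z^*$, it errs at $z^*$. ■

**Theorem 2** *For every concave $d$, every $k\ge2$ and every $\varepsilon>0$, there is a finite family $\mathcal H$ with profile $d$ such that the following hold for every randomized learner.*

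*(i) On some realized sequence with $k$ classes, $\mathbb E\,M\ge(1-\varepsilon)\sum_{m=2}^kd(m)$.*

*(ii) In some realizable order-blind environment with $k$ classes, $\mathbb E\,M\ge(1-\varepsilon)\,2\sum_{m=2}^kd(m)/m$.*

*In both cases the labels never change, so a learner given the class set would make at most $d(k)$ mistakes.*

**Proof** We attach secrets to pairs of classes, so that a set of $m$ classes leaves exactly $d(m)$ of the secrets among its pairs undetermined. Fix an integer $N\ge1/\varepsilon$.

*Edges.* An edge is a triple $(a,b,c)$ with endpoints $1\le a<b\le k$ and $1\le c\le w_1$. For $S=\{s_0<s_1<\dots<s_{m-1}\}\subseteq\{1,\dots,k\}$, let
$$E(S)=\{(s_0,s_i,c):1\le i<m,\ 1\le c\le w_i\}.$$
Then $|E(S)|=d(m)$. Moreover,
$$e=(a,b,c)\in E(V)\ \text{ and }\ \{a,b\}\subseteq S\subseteq V\quad\Longrightarrow\quad e\in E(S).\tag{5}$$
Indeed, $a$ is still the minimum of $S$, the position of $b$ can only decrease, and the $w_i$ are nonincreasing.

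*Classes.* Draw an independent uniform secret $\theta_e\in\{1,\dots,N\}$ for each edge $e$. We distribute it by additive secret sharing (Ito et al., 1987). For each set $W\subseteq\{1,\dots,k\}$ that contains the endpoints of $e$ and has $e\notin E(W)$, give each $i\in W$ a residue modulo $N$. These residues are uniform subject to their sum being $\theta_e$ modulo $N$, with fresh randomness for each pair $(e,W)$. The name of class $i$ consists of $i$ and all its residues. We refer to classes by their indices.

Let $S$ contain the endpoints of $e$. If $e\notin E(S)$, the names in $S$ determine $\theta_e$, by taking $W=S$. If $e\in E(S)$, then by Eq. (5) none of the sets $W$ used for $e$ is contained in $S$. In that case $\theta_e$ is independent of the names in $S$ together with all the other secrets.

*Hypotheses.* The instances are the pairs $(e,z)$ with $z\in\{1,\dots,N\}$. Each outcome of the draw defines a hypothesis on its $k$ named classes. For $e=(a,b,c)$, its scores are
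$$h\big((e,z),r\big)=\begin{cases}2&r=b,\ z=\theta_e\\ 1&r=a\\ 0&r=b,\ z\ne\theta_e\\ -1&\text{otherwise.}\end{cases}\tag{6}$$
Let $\mathcal H$ consist of all these hypotheses.

*The profile.* Fix a set $S$ of named classes of some hypothesis. If $S$ misses an endpoint of $e$, then $h_S(e,z)$ does not depend on $\theta_e$. If $S$ contains both endpoints and $e\notin E(S)$, then $\theta_e$ can be read from the names. For $e\in E(S)$, predict $a$ until the label $b$ reveals $\theta_e$. This learner errs at most once per edge of $E(S)$, so $\mathcal H$ has profile $d$.

*The environment.* Let $Z_S$ consist of one search $(e,1),\dots,(e,N)$ for each $e\in E(S)$. Each label is the top-scoring class among all $k$, so labels never change.

Fix an order of the indices, and let $e\in E(S_m)$ have $r_m$ as an endpoint. No earlier stage has searched for $\theta_e$, and the announced names and earlier labels carry no information about it. So Lemma 2 applies to its search in stage $m$. Averaging over the hypothesis,
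$$\mathbb E\,M\ge(1-\varepsilon)\sum_{m=2}^k\deg_m(r_m),$$
where $\deg_m(r)$ is the number of edges of $E(S_m)$ with endpoint $r$.

In the order $k,k-1,\dots,1$ we have $r_m=\min S_m$, so $\deg_m(r_m)=d(m)$. In a random order $r_m$ is uniform on $S_m$, so $\mathbb E\deg_m(r_m)=2d(m)/m$. In each case some hypothesis attains at least the average. ■

Thus Eq. (2) and Eq. (4) are both optimal, and randomizing the learner improves neither.

## 6. Environments that exploit the order

An order-aware environment can direct its examples at the newest class, which destroys the symmetry used in Theorem 1. We first show that the formula survives if mistake bounds are replaced by the Halving bounds $\log_2|\mathcal H_S|$.

Let $r\in S$. We say that $f:\mathcal X\to S$ *extends* $g:\mathcal X\to S\setminus\{r\}$ *through $r$* if $f(x)\in\{g(x),r\}$ for all $x$. By Eq. (1), $h_S$ extends $h_{S\setminus\{r\}}$ through $r$. The next lemma says that the region taken over by a random class is cheap to describe. It is in the spirit of Han's (1978) inequality, except that the hidden coordinates depend on $f$ and are filled in with arbitrary other labels.

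**Lemma 3** *Let $F$ be a finite set of functions from $\mathcal X$ to $S$, where $|S|\ge2$. There are weights $q_r(f)\in(0,1]$, for $r\in S$ and $f\in F$, such that:*

*(a) for every $r$ and $g$, the weights $q_r(f)$ of all $f\in F$ that extend $g$ through $r$ sum to at most $1$;*

*(b) for every $f\in F$, $\ \sum_{r\in S}\log_2\frac1{q_r(f)}\le2\log_2|F|$.*

**Proof** Choose instances $x^1,\dots,x^n$ that distinguish the members of $F$. Among the members of $F$ that agree with $f$ on $x^1,\dots,x^{i-1}$, let $p_i^f(r)$ be the fraction that take the value $r$ at $x^i$. The product $\prod_ip^f_i(f(x^i))$ telescopes to $1/|F|$. Define
$$q_r(f)=\prod_{i:\,f(x^i)=r}p_i^f(r)\prod_{i:\,f(x^i)\ne r}\big(1-p_i^f(r)\big).$$

For (a), generate values $y_1,\dots,y_n$ in turn. Given $y_1,\dots,y_{i-1}$, let $p$ be the fraction of the consistent members of $F$ that take the value $r$ at $x^i$, and stop if there are no consistent members. Set $y_i=r$ with probability $p$, and $y_i=g(x^i)$ otherwise. If $f$ extends $g$ through $r$, this process generates the values of $f$ with probability $q_r(f)$. For different $f$ these events are disjoint.

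For (b), let $p$ be any probability vector on $S$ and let $y\in S$. Then
$$\prod_{r\ne y}(1-p(r))\ge1-\sum_{r\ne y}p(r)=p(y).$$
Applying this for each $i$ gives $\prod_rq_r(f)\ge\prod_ip_i^f(f(x^i))^2=|F|^{-2}$. ■

**Theorem 3** *Suppose that $\log_2|\mathcal H_S|\le B(|S|)$ for all $S$. There is a deterministic learner such that, in every realizable order-aware environment,*
$$\mathbb E\,M\le2\sum_{m=2}^k\frac{B(m)}m .$$
*This holds even if the instances are chosen with knowledge of the entire order and of the learner's predictions.*

**Proof** Let $q^S_r$ be the weights of Lemma 3 for $F=\mathcal H_S$, chosen as a function of the set $S$ alone. In stage $m$ the learner considers all chains $(f_1,\dots,f_m)$ in which $f_j\in\mathcal H_{S_j}$ and, for $j\ge2$, $f_j$ extends $f_{j-1}$ through $r_j$. The weight of a chain is $\prod_{j=2}^mq^{S_j}_{r_j}(f_j)$. A chain is *alive* if each $f_j$ agrees with the examples seen so far in stage $j$. The learner predicts the value of $f_m(x)$ that has the largest total weight among the live chains.

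In stage 1 there is a single chain, of weight $1$. By Lemma 3(a), the announcement of a class does not increase the total live weight. A mistake at least halves it, since the true label had no more weight than the predicted one. The chain $(h_{S_1},\dots,h_{S_m})$ is always alive. Therefore
$$M\le\sum_{m=2}^k\log_2\frac1{q^{S_m}_{r_m}(h_{S_m})}.$$
The right-hand side does not depend on the instances. Given $S_m$, the function $h_{S_m}$ is fixed and $r_m$ is uniform on $S_m$. By Lemma 3(b), the $m$-th term has expectation at most $2B(m)/m$. ■

This learner is not efficient in general. Its bound is optimal within a factor of two for concave $B$. Indeed, the construction of Theorem 2 with $d=B$ and $N=2$ has $|\mathcal H_S|\le2^{B(|S|)}$ and forces $\sum_mB(m)/m$ expected mistakes.

In online learning, the logarithm of the number of classifiers can usually be replaced by the Littlestone dimension. Here it cannot. Up to an additive one in the profile, an order-aware environment can make a random order as costly as the worst one.

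**Theorem 4** *For every concave $d$, every $k\ge2$ and every $\varepsilon>0$, there is a finite family $\mathcal H$ on the known classes $\{1,\dots,k\}$, with profile at most $d+1$, such that every randomized learner has*
$$\mathbb E\,M\ge(1-\varepsilon)\sum_{m=2}^kd(m)$$
*in some realizable order-aware environment. If $d(m)=1$ for all $m\ge2$, then in addition every $\mathcal H_S$ is realized with zero hinge-loss by a single-vector model of complexity at most $584$.*

**Proof** Each instance will disclose almost all of the secrets. With a fixed set of classes, two different disclosures reveal everything. Along the order of appearance, the disclosures always omit the secrets needed next.

*Construction.* Let $\sigma=(s_1,\dots,s_m)$ range over the sequences of $m\ge2$ distinct classes, and let $V(\sigma)=\{s_1,\dots,s_m\}$. Define
$$E(\sigma)=\{(s_i,s_m,c):1\le i<m,\ 1\le c\le w_i\},$$
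so that $|E(\sigma)|=d(m)$. A hypothesis is indexed by a table $\theta$, which holds a secret $\theta_{\sigma,e}\in\{1,\dots,N\}$ for every $\sigma$ and every $e\in E(\sigma)$. Here $N\ge1/\varepsilon$. Let $\theta^{-\sigma}$ be the table with the entries of $\sigma$ and of all its extensions deleted.

An instance is a tuple $(\sigma,e,z,\xi)$, where $e=(a,b,c)\in E(\sigma)$, $z\in\{1,\dots,N\}$, and $\xi$ is a possible value of $\theta^{-\sigma}$. Call it *correct* if $z=\theta_{\sigma,e}$ and $\xi=\theta^{-\sigma}$. The classes outside $V(\sigma)$ score $3$. Class $b$ scores $2$ if the instance is correct and $0$ otherwise. Class $a$ scores $1$, and the remaining classes score $-1$.

*The lower bound.* Draw $\theta$ uniformly. In stage $m\ge2$ let $\sigma=(r_1,\dots,r_m)$. For each $e\in E(\sigma)$, present the instances $(\sigma,e,z,\theta^{-\sigma})$ for $z=1,\dots,N$. Since $S_m=V(\sigma)$, this is a search for $\theta_{\sigma,e}$.

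Every table disclosed so far is $\theta^{-\sigma'}$ for a prefix $\sigma'$ of $\sigma$, possibly $\sigma$ itself, and so omits $\theta_{\sigma,e}$. The labels of earlier searches depend only on other secrets. Thus Lemma 2 applies to all $\sum_md(m)$ searches, for every order. Averaging over the order and then fixing a suitable $\theta$ gives the bound.

*The profile.* Fix $S$. Call $\sigma$ *exposed* if $S\subseteq V(\sigma)$ and the last class of $\sigma$ is in $S$. Call an instance *open* if its sequence is exposed and $a\in S$. Only the labels of open instances depend on $\theta$.

No exposed $\sigma$ is a proper prefix of an exposed $\sigma'$. Otherwise the last class of $\sigma'$ would lie in $S\subseteq V(\sigma)$, and so would occur twice in $\sigma'$. Hence distinct exposed sequences $\sigma,\sigma'$ have no common extension, and $\theta^{-\sigma}$ and $\theta^{-\sigma'}$ together determine $\theta$.

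Consider the learner that predicts the label when it is determined by the past, and predicts $a$ otherwise. It errs only on correct open instances. Such a mistake reveals $\theta_{\sigma,e}$ and $\theta^{-\sigma}$, so each pair $(\sigma,e)$ causes at most one mistake. Once mistakes have occurred with two different sequences, $\theta$ is known and there are no further mistakes. For a single exposed $\sigma$, the number of edges with $a\in S$ is a sum of $|S|-1$ increments $w_i$ with distinct indices, which is at most $d(|S|)$. The learner thus makes at most $d(|S|)+1$ mistakes.

*The single-vector model.* Now let $d(m)=1$ for $m\ge2$, so that each sequence has one secret, and fix $S$. For each exposed $\sigma$, let $P_\sigma$ be the possibly empty set of its proper extensions. These sets are disjoint. Put all remaining sequences into one more part, and view $\theta$ as a word with one letter per part.

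An open instance $x=(\sigma,e,z,\xi)$ proposes values for all the secrets outside $P_\sigma$. View it as a word too, with a new letter $*$ in position $P_\sigma$. Its Hamming distance from $\theta$ is $1$ if it is correct, and at least $2$ otherwise.

We use the well-known fact that this distinction can be made with a constant margin. The function $2^{-\mathrm{dist}(\alpha,\alpha')}=\prod_j\frac12(1+\mathbf 1[\alpha_j=\alpha'_j])$ is a product of positive semidefinite kernels. It therefore equals $\langle\psi(\alpha),\psi(\alpha')\rangle$ for some unit vectors $\psi(\cdot)$.

Let $u=(8\psi(\theta),3)$. For an open instance set $\phi(x,b)=(\psi(x),-1)$ and $\phi(x,a)=0$. For any other instance set $\phi(x,y)=0$ for its known label $y$. In all remaining cases set $\phi(x,r)=(0,-1)$, which scores $-3$. On an open instance, $a$ scores $0$, while $b$ scores $1$ if $x$ is correct and at most $-1$ otherwise. So every margin is at least $1$, and $R^2\|u\|^2\le8\cdot73=584$. ■

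## 7. Discussion

Fink et al. showed that their Perceptron loses nothing when the classes are revealed on the fly. For general problems there is a price, and we have determined it for every concave profile. In the worst order one cannot guarantee more than restarting does. In a random order with order-blind examples, a bound independent of the number of classes grows by a factor of about $2\ln k$, and a bound linear in that number only doubles.

Two questions remain open. First, we do not know whether an efficient black-box method can remove the factor of two on the loss $\bar L$ in Corollary 1. The second concerns order-aware environments over a finite instance space. A member of $\mathcal H_S$ is determined by the mistakes of $A_S$ on one pass through $\mathcal X$, so $|\mathcal H_S|\le(m|\mathcal X|+1)^{d(m)}$ when $|S|=m$. Theorem 3 then recovers Eq. (4) up to a factor of $\log_2(k|\mathcal X|+1)$. Theorem 4 shows that some dependence on $|\mathcal X|$ is unavoidable, but its instance space is doubly exponential. We do not know whether the true dependence is logarithmic or doubly logarithmic.
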